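# A Decentralized Quasi-Newton Method with Optimal Round Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every connected graph $\mathcal G$ and up to universal constants, the number of communication rounds needed to reach a small squared gradient norm $\delta$ for an average of $L$-smooth nonconvex functions with initial gap $\Delta$. The answer is $\mathfrak D(\mathcal G)L\Delta/\delta$, where $\mathfrak D(\mathcal G)$ is an explicit graph parameter. Up to a constant, it never exceeds the mean distance or the inverse square root of the spectral gap, and it can be far smaller than both. The bound is attained by a deterministic quasi-Newton tracking method whose stepsize depends on neither the network nor the local-update budget. Its convergence theorem contains and sharpens the recent theorem of Wu and Wang for AdaDQN. The matching lower bound holds for randomized methods with arbitrary messages and any local-update budget.

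## 1. Introduction

Let $n\ge2$ nodes be joined by a graph $\mathcal G=(\mathcal V,\mathcal E)$. Node $i$ can evaluate a smooth, possibly nonconvex function $f_i$ and exchange messages with its neighbors. Together the nodes seek a stationary point of

$$\min_{z\in\mathbb R^p}F(z):=\frac1n\sum_{i=1}^nf_i(z).\tag{1.1}$$

Wu and Wang [1] proposed AdaDQN, which combines gradient tracking, up to $K_g$ local quasi-Newton steps, and $K_c$ event-triggered gossip steps. Their Theorem 4.6 gives an $O(1/T)$ rate with a stepsize independent of $K_g$. That stepsize is inversely proportional to a constant $\mathcal C_{net}$, which depends on $n$ and on the second largest eigenvalue modulus $\sigma$ of the mixing matrix.

Better network dependence is known. Accelerated gossip needs $O((1-\sigma)^{-1/2}L\Delta/\delta)$ rounds [6], and gradient descent over a spanning tree needs $O(\operatorname{diam}(\mathcal G)L\Delta/\delta)$. These orders match the lower bounds in [3, 4, 5], which follow the approach of [2]. Recent refinements for gradient tracking are also spectral [7], and local updates are known to help under additional similarity assumptions [8, 9]. This theory has two limitations.

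**Limitations of the lower bounds:** They select a hard graph with a given diameter or spectral gap, so they do not give the complexity on a prescribed graph. The bounds of [10] allow general networks, but concern a larger class in which only $F$ must be smooth.

**Limitations of the methods:** Every iteration pays for the most remote nodes, even when these nodes hold a very small part of $F$.

**Table 1.** Factor multiplying $L\Delta/\delta$ in the round bound.

| Result | General graph | Tree of Example 2.2 |
|---|---|---|
| Guarantee for AdaDQN [1] | at least $(1-\sigma)^{-1}$ | $\Omega(n)$ |
| Accelerated gossip [6] | $(1-\sigma)^{-1/2}$ | $\Omega(\sqrt n)$ |
| Spanning tree | $\operatorname{diam}(\mathcal G)$ | $\Theta(\sqrt n)$ |
| This paper, upper and lower bound | $\mathfrak D(\mathcal G)$ | $\Theta(\sqrt{\log\log n})$ |

We make three contributions.

1. We analyze a tracking framework in which distant nodes report predicted gradients (Theorem 3.4). Applied to AdaDQN, it removes $n$ from the stepsize condition and the term $n\alpha\tilde\varepsilon^{-2}$ from the gradient complexity.
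2. We construct a method that uses $O(\operatorname{diam}(\mathcal G)+\mathfrak D(\mathcal G)L\Delta/\delta)$ rounds and $O(n+nL\Delta/\delta)$ gradients (Theorem 4.2).
3. We prove that this round bound is optimal on every graph and for every $K_g$ (Theorem 4.6).

Several ingredients have precedents. Dependence on average delay is familiar in asynchronous SGD [11], and extrapolating the iterate to offset delay appears in [12]. We use a small-gain argument as in [13], almost orthogonality in the manner of Cotlar and Stein [14], and hidden random directions as in [15]. Distances to sets of half the nodes come from concentration of measure [16]. Local approximation of the averaging matrix is studied in [17].

Section 2 defines the model and $\mathfrak D(\mathcal G)$. Section 3 analyzes the framework, Section 4 gives the method and the lower bound, and Section 5 concludes.

### 1.1. Notation

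We write $M=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The graph distance is $\operatorname{dist}$, and $\bar d=n^{-2}\sum_{i,k}\operatorname{dist}(i,k)$. The letters $c,C$ denote positive universal constants. For a sequence $x=(x^t)_{t\in\mathbb Z}$, put $(\partial_\tau x)^t=x^t-x^{t-\tau}$ and $\|x\|_{\ell^2}^2=\sum_t\|x^t\|^2$.

## 2. Problem setting

The assumptions are those of [1].

**Assumption 1.** At the initial point, $F(x^0)-\inf F\le\Delta<\infty$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $\mathcal G$ is fixed, undirected and connected.

A point $z$ is *$\delta$-stationary* if $\|\nabla F(z)\|^2\le\delta$. In each round $t=0,1,\dots$, node $i$ makes at most $K_g$ adaptive queries for $(f_i,\nabla f_i)$. It then sends arbitrary messages, which its neighbors can use in round $t+1$. A method may know $\mathcal G,L,\Delta,\delta$ and use shared randomness. At the end, each node outputs a point.

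Let $R^*$ be the least number of rounds with which, in every dimension, some method succeeds on every instance with probability at least $1/2$. Success means that at least one output is $\delta$-stationary.

**Definition 1.** Let $b=(b_j)_{j\in\mathbb Z}$ be nonnegative and finitely supported. Then $\mathsf N(b)$ is the largest $\Lambda\ge0$ for which there are finitely many disjoint integer intervals $[j_g,k_g]$ with

$$\sum_{j=j_g}^{k_g}b_j^2\ge\Lambda^2\ \text{ for every }g,\qquad\sum_g4^{\,j_g-k_g}\ge1.$$

The functional $\mathsf N$ is monotone, positively homogeneous and shift invariant. Also $\|b\|_\infty\le\mathsf N(b)\le\|b\|_2$.

**Definition 2 (Effective diameter).** A matrix $B$ is *$r$-local* if $B_{ik}=0$ whenever $\operatorname{dist}(i,k)>r$. Let $r_{\mathcal G}$ be the least integer $r\ge0$ such that some $r$-local $B$ satisfies $\|B-M\|\le1/10$. For nonempty $S\subseteq\mathcal V$ and $j\ge0$, let

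$$b_j(S)=\frac{2^j}{n}\,\#\{i:2^j\le\operatorname{dist}(i,S)<2^{j+1}\},$$

with $b_j(S)=0$ for $j<0$. Define

$$\mathfrak D=\mathfrak D(\mathcal G):=r_{\mathcal G}+\max_{|S|\ge n/2}\mathsf N(b(S)).$$

The first term measures averaging in the bulk of the network. The second measures the influence of remote nodes.

**Lemma 2.1.** *Let $W$ be any symmetric, nonnegative, doubly stochastic, $1$-local matrix with $\sigma=\|W-M\|<1$. Then $1\le\mathfrak D\le C\min\{\bar d,(1-\sigma)^{-1/2}\}$.*

*Proof.* For diagonal $B$, pairing $M-B$ with $M-I/n$, whose nuclear norm is $2(1-1/n)$, gives $\|B-M\|\ge1/2$. Hence $r_{\mathcal G}\ge1$.

By Markov's inequality, some ball of radius $400\bar d$ omits at most $n/400$ nodes. Its coordinate projection $\Pi$ satisfies $\|\Pi M\Pi-M\|\le1/10$, so $r_{\mathcal G}\le800\bar d$. The normalized Chebyshev polynomial of degree $k$ in $W$ is within $1/(1+k^2(1-\sigma))$ of $M$. Hence $r_{\mathcal G}\le\lceil3(1-\sigma)^{-1/2}\rceil$.

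Let $|S|\ge n/2$ and $u_i=\operatorname{dist}(i,S)$, with mean $\bar u$. Then $\mathsf N(b(S))\le\sum_jb_j(S)\le\bar u\le2\bar d$. Since $u$ vanishes on $S$,

$$\tfrac12(1-\sigma)\bar u^2\le\tfrac{1-\sigma}n\|u-Mu\|^2\le\tfrac1{2n}\sum_{i,k}W_{ik}(u_i-u_k)^2\le\tfrac12.\qquad\square$$

**Example 2.2.** Attach to a center $400\cdot4^J$ leaves and, for each $j=1,\dots,J$, exactly $4^{J-j}$ paths of $2^j$ nodes. Then $n\asymp4^J$, $\operatorname{diam}(\mathcal G)\asymp\sqrt n$ and $\bar d\asymp\log n$. Testing $I-W$ on the vector that grows linearly along the longest path, and vanishes elsewhere, gives $1-\sigma\le C/n$ for every $W$.

The ball argument above gives $r_{\mathcal G}\le2$. Every $S$ with $|S|\ge n/2$ contains a leaf adjacent to the center. Hence $b_j(S)\le C$ for all $j$, and $b_j(S)=0$ for $j>J$. When $S$ consists of these leaves, $b_j(S)\ge c$ for $1\le j<J$. Definition 1 now gives $\mathfrak D\asymp\sqrt{\log J}\asymp\sqrt{\log\log n}$.

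## 3. A new perspective for gradient tracking with distant nodes

### 3.1. Predicted gradients

Suppose node $i$ must supply a gradient for time $t$ while knowing a trajectory $x$ only up to time $t-\tau_i$. The *lag* $\tau_i$ is zero or a power of two. With $\hat x_i^t=2x^{t-\tau_i}-x^{t-2\tau_i}$, the node reports

$$\mathcal P_i[x]^t=\nabla f_i(\hat x_i^t)+\nabla f_i(x^{t-\tau_i})-\nabla f_i(\hat x_i^{t-\tau_i}).\tag{3.1}$$

This is the gradient at an extrapolated point, corrected by the latest known prediction error. It costs two new gradients per iteration and equals $\nabla f_i(x^t)$ when $\tau_i=0$.

The *lag profile* is $b_j=2^j\#\{i:\tau_i=2^j\}/n$ for $j\ge0$. The next two lemmas show that the error of the average report is governed by $\mathsf N(b)$, which can be much smaller than the mean lag $\sum_jb_j$.

**Lemma 3.1.** *If $w_j\ge0$ and $\sum_jw_j^2\le1$, then*
$$\sum_{0\le j\le k}b_jb_kw_j\min\{w_k,2^{j-k}\}\le5\,\mathsf N(b)^2.$$

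*Proof.* Fix $\Lambda>\mathsf N(b)$. Cut $\{0,1,\dots\}$ into consecutive intervals $I_1,I_2,\dots$, closing each as soon as its sum of $b_j^2$ reaches $\Lambda^2$. The last interval is infinite. Each sum is at most $2\Lambda^2$. By Definition 1, the finite intervals satisfy $\sum_g4^{-|I_g|}<1/4$.

Put $s_g=\sum_{j\in I_g}b_jw_j$, so that $\sum_gs_g^2\le2\Lambda^2$. Pairs in equal or adjacent intervals contribute at most $\sum_gs_g(s_g+s_{g+1})\le4\Lambda^2$. For $j\in I_g$, the sum of $b_k2^{j-k}$ over $k$ beyond $I_{g+1}$ is at most $\Lambda2^{-|I_{g+1}|}$. The remaining pairs therefore contribute at most $\Lambda\sum_gs_g2^{-|I_{g+1}|}\le\Lambda^2$. Let $\Lambda\downarrow\mathsf N(b)$. $\square$

**Lemma 3.2 (Prediction error).** *If $\partial_1x$ is finitely supported, then*
$$\Big\|\nabla F(x)-\frac1n\sum_i\mathcal P_i[x]\Big\|_{\ell^2}\le13L\,\mathsf N(b)\,\|\partial_1x\|_{\ell^2}.$$

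*Proof.* All norms are in $\ell^2$, and we may assume $D=\|\partial_1x\|>0$. The parallelogram law for $\partial_\tau x$ and its shift by $\tau$ gives
$$\|\partial_\tau^2x\|^2+\|\partial_{2\tau}x\|^2=4\|\partial_\tau x\|^2.$$
Take $\tau=2^j$, divide by $4^{j+1}$ and telescope. The numbers $w_j=\|\partial_{2^j}^2x\|/(2^{j+1}D)$ then satisfy $\sum_jw_j^2\le1$.

Let $E_j=\frac1n\sum_{i:\tau_i=2^j}(\nabla f_i(x)-\nabla f_i(\hat x_i))$ and $e_j=\partial_{2^j}E_j$. By (3.1), the total error is $\sum_je_j$. Since $x-\hat x_i=\partial_{\tau_i}^2x$ and $\|\partial_1\hat x_i\|\le3D$,
$$\|E_j\|\le2LDb_jw_j,\qquad\|e_j\|\le4LDb_jw_j,\qquad\|\partial_1e_j\|\le8LDb_j2^{-j}.$$
Summation by parts gives $|\langle e_j,e_k\rangle|\le2^j\|E_j\|\|\partial_1e_k\|$. Together with Cauchy–Schwarz, this yields
$$|\langle e_j,e_k\rangle|\le16L^2D^2b_jb_kw_j\min\{w_k,2^{j-k}\}.$$
By Lemma 3.1, $\|\sum_je_j\|^2\le160L^2D^2\mathsf N(b)^2$. $\square$

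### 3.2. Hosted tracking framework

A set $\mathcal C\subseteq\mathcal V$ of *hosts* carries positive weights $\pi_c$ that sum to one. For $u=(u_c)_{c\in\mathcal C}$, put $\bar u=\sum_c\pi_cu_c$ and $\|u\|_\pi^2=\sum_c\pi_c\|u_c\|^2$. The hosts mix with a matrix $A$ such that
$$A\mathbf 1=\mathbf 1,\qquad\pi^{\mathsf T}A=\pi^{\mathsf T},\qquad\|A-\mathbf 1\pi^{\mathsf T}\|_\pi\le\rho<1.$$
Every node $i$ is assigned to a host, written $\operatorname{host}(i)$. Host $c$ receives at most $\kappa n\pi_c$ nodes. Setting $x^t=x^0$ for $t<0$, the iteration is

$$\begin{aligned}
x^{t+1}&=A(x^t+d^t)+e_x^t,\\
v^{t+1}&=A(v^t+g^{t+1}-g^t)+e_v^t,\qquad g_c^t=\frac1{n\pi_c}\sum_{i:\operatorname{host}(i)=c}\mathcal P_i[x_c]^t.
\end{aligned}\tag{3.2}$$

We require $\bar v^0=\bar g^0$, and Assumption 1 refers to $\bar x^0$. If some lag is positive, all hosts start at the same point. The terms $e_x^t,e_v^t$ model event-triggering errors. They have weighted mean zero, and we assume that
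$$E_x^2=\|x^0-\bar x^0\|_\pi^2+\sum_t\|e_x^t\|_\pi^2,\qquad E_v^2=\|v^0-\bar v^0\|_\pi^2+\sum_t\|e_v^t\|_\pi^2$$
are finite. The displacement $d_c^t$ may come from any number of local updates, subject to the following condition.

**Assumption 4.** There are $0<\gamma_1\le\gamma_2$ such that, for all $c$ and $t$,
$$-\langle v_c^t,d_c^t\rangle\ge\max\{\gamma_1\|v_c^t\|^2,\ \|d_c^t\|^2/\gamma_2\}.$$

A step $d=-\alpha Hv$ with symmetric $\psi I\preceq H\preceq\Psi I$ satisfies this with $\gamma_1=\alpha\psi$ and $\gamma_2=\alpha\Psi$.

### 3.3. Convergence analysis for the framework

Fix $T$ and let $\|u\|_T^2=\sum_{t=0}^{T-1}\|u^t\|^2$, using $\|\cdot\|_\pi$ for stacked vectors. Write
$$D=\|d\|_T,\quad X=\|x-\bar x\|_T,\quad Y=\|v-\bar v\|_T,\quad Z=\|\bar v-\nabla F(\bar x)\|_T.$$

**Lemma 3.3.** *Under Assumption 2,*
$$X\le\frac{\rho D+E_x}{1-\rho},\qquad Y\le\frac{7\kappa L\rho(D+2X)+E_v}{1-\rho},\qquad Z\le13L\mathsf N(b)D+7\kappa LX.$$

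*Proof.* Averaging (3.2) gives $\bar x^{t+1}=\bar x^t+\bar d^t$ and $\bar v^t=\bar g^t$. Subtracting the averages gives
$$X\le\rho(X+D)+E_x,\qquad Y\le\rho(Y+\|\partial_1g\|_T)+E_v.$$
For any two trajectories $z,z'$, (3.1) implies
$$\|\mathcal P_i[z]^t-\mathcal P_i[z']^t\|\le L\big(3a^{t-\tau_i}+3a^{t-2\tau_i}+a^{t-3\tau_i}\big),\qquad a^t=\|z^t-z'^t\|.\tag{3.3}$$
Apply (3.3) to $x_c$ and its shift by one step. This gives $\|\partial_1g\|_T\le7\kappa L\|\partial_1x\|_T\le7\kappa L(D+2X)$, and the first two bounds follow.

Apply (3.3) next to $x_c$ and $\bar x$. This gives $\|\bar g-\frac1n\sum_i\mathcal P_i[\bar x]\|_T\le7\kappa LX$. Finally, apply Lemma 3.2 to $\bar x$ held constant after time $T-1$, which changes no report up to that time. $\square$

Define the residual
$$\mathcal R^t=\|\nabla F(\bar x^t)\|^2+\|v^t\|_\pi^2+\|v^t-\bar v^t\|_\pi^2+L^2\|x^t-\bar x^t\|_\pi^2.$$

**Theorem 3.4.** *Let Assumptions 1, 2 and 4 hold, and put*
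$$\mathcal L=L\Big(1+13\mathsf N(b)+\frac{14\kappa\rho}{(1-\rho)^2}\Big),\qquad E=\frac{14\kappa LE_x}{(1-\rho)^2}+\frac{E_v}{1-\rho}.$$
*If $\gamma_2\mathcal L\le2/3$, then*
$$\sum_{t=0}^\infty\mathcal R^t\le\frac{55(\Delta+\gamma_2E^2)}{\gamma_1}.\tag{3.4}$$
*In particular, $\mathcal R^t\to0$ and $\min_{t<T}\mathcal R^t=O(1/T)$.*

*Proof.* Lemma 3.3 gives $Y+Z\le(\mathcal L-L)D+E$ and $14LX\le\mathcal LD+E$. Let $J=-\sum_{t<T}\sum_c\pi_c\langle v_c^t,d_c^t\rangle$, so that $D^2\le\gamma_2J$. Summing the descent inequality for $F$ along $\bar x^t$ yields
$$J\le\Delta+(Y+Z)D+\tfrac L2D^2\le\Delta+\mathcal LD^2+ED\le\Delta+\tfrac23J+\tfrac16J+\tfrac32\gamma_2E^2.$$
Hence $J\le9\gamma_1U^2$, where $U^2=(\Delta+\gamma_2E^2)/\gamma_1$. It follows that $\|v\|_T\le3U$, $\mathcal LD\le2U$ and $E\le U$. Therefore $Y+Z\le3U$, $LX\le U$ and $\|\nabla F(\bar x)\|_T\le6U$. Add the squares and let $T\to\infty$. $\square$

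We now specialize to AdaDQN. As in [1], $\psi,\Psi$ are its eigenvalue bounds and $\Gamma\ge4\Psi$ is its drift constant.

**Corollary 3.5.** *Let $\rho=\sigma^{K_c}$ and $\mathcal L_0=L(1+14\rho/(1-\rho)^2)$. Run AdaDQN with square-summable thresholds and $\alpha\le\psi/(16\Gamma^2\mathcal L_0)$. Then (3.4) holds with $\gamma_1=3\alpha\psi/32$ and $\gamma_2=\Gamma^2\alpha^2/\gamma_1$. Moreover, each node executes at most $9\Gamma/\psi$ local steps per iteration, for every $K_g$ and $\tilde\varepsilon$.*

*Proof.* AdaDQN is (3.2) with every node its own host, uniform weights, zero lags, $\kappa=1$ and $A=W^{K_c}$. Its communication errors have mean zero and are bounded by a fixed multiple of the thresholds.

We use Lemmas 4.2 and 4.3 of [1]. They require $\alpha\le\min\{1/(2\Gamma L),\psi/(L\Psi^2)\}$, which holds here. They show that a local loop with $\ell\ge1$ executed steps has $\|d\|\le\Gamma\alpha\|v\|$. They also show that it decreases an $L$-smooth surrogate with initial gradient $v$ by at least $\alpha\psi\ell\|v\|^2/8$. Consequently
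$$\Gamma\alpha\|v\|^2\ge-\langle v,d\rangle\ge\Big(\frac{\alpha\psi\ell}8-\frac{L\Gamma^2\alpha^2}2\Big)\|v\|^2\ge\frac{\alpha\psi(4\ell-1)}{32}\|v\|^2.$$
This proves Assumption 4, and it bounds $\ell$ when $v\ne0$. If $v=0$, then $\ell=1$. Finally, $\gamma_2\mathcal L_0\le2/3$. $\square$

Applying the arithmetic–geometric mean inequality to the third and fourth terms of $\mathcal C_{net}$ gives $\mathcal C_{net}\ge L(1+24\rho/(1-\rho)^2)\ge\mathcal L_0$. Thus the corollary covers every stepsize allowed by [1, Theorem 4.6].

## 4. A new method with optimal round complexity

### 4.1. Algorithm development

The matrix in Definition 2 need not preserve averages. A Doob transform corrects this, at the price of nonuniform weights.

**Lemma 4.1.** *There are hosts, weights, an $r_{\mathcal G}$-local matrix $A$ and an assignment with $\rho\le1/9$ and $\kappa=8$. They can be chosen together with a set $S$, $|S|\ge n/2$, such that $\operatorname{dist}(i,\operatorname{host}(i))\le\operatorname{dist}(i,S)$ for all $i$.*

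*Proof.* Take $B$ from Definition 2 and replace it by its symmetric part. Its top eigenvalue $\lambda$ is at least $9/10$, and all other eigenvalues have modulus at most $1/10$. Normalize the top eigenvector $\phi$ so that $\|\phi\|^2=n$ and its mean is nonnegative.

From $\lambda(I-M)\phi=(I-M)(B-M)\phi$ we get $\|(I-M)\phi\|^2\le n/81$. The mean of $\phi$ is therefore at least $0.99$, and $\mathcal C_0=\{i:\phi_i\ge1/2\}$ has at least $3n/4$ elements. Set
$$\mathcal C=\{c:\phi_c\ne0\},\qquad\pi_c=\frac{\phi_c^2}n,\qquad A_{cc'}=\frac{B_{cc'}\phi_{c'}}{\lambda\phi_c}.$$
Then $A\mathbf 1=\mathbf 1$ and $\pi^{\mathsf T}A=\pi^{\mathsf T}$. Entrywise multiplication by $\phi/\sqrt n$ maps vectors of weighted mean zero isometrically into $\phi^\perp$. Hence $\rho\le1/9$.

Each node of $\mathcal C_0$ hosts itself. The other nodes, one at a time, choose the nearest node of $\mathcal C_0$ that has not yet been chosen. Every host has at most two nodes, so $\kappa=8$ is valid. Let $S$ consist of the nodes of $\mathcal C_0$ that are never chosen. Then $|S|\ge n/2$, and all of $S$ was available at every choice. $\square$

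Let $K_c$ now be the power of two in $[4\mathfrak D,8\mathfrak D)$. If $2^j\le\operatorname{dist}(i,S)<2^{j+1}$ and $2^{j+2}>K_c$, set $\tau_i=2^{j+2}/K_c$. Set all other lags to zero.

**Algorithm 1 (Hosted decentralized quasi-Newton method).**

1. Flood the initial gradients. Set $x_c^0=x^0$ and $v_c^0=\nabla F(x^0)$ at every host.
2. For $t=0,\dots,T-1$, perform three phases of $K_c$ rounds each.
   - Set $d_c^t=-\alpha H_c^tv_c^t$ and compute $x^{t+1}=A(x^t+d^t)$.
   - Send $x_c^{t+1}$ to the nodes hosted by $c$, and collect their reports (3.1) for time $t+1$.
   - Compute $v^{t+1}=A(v^t+g^{t+1}-g^t)$.
3. Flood the iterates. Evaluate and flood $\nabla f_i(\bar x^t)$ for $t<T$. Output the $\bar x^t$ with smallest $\|\nabla F(\bar x^t)\|$.

The matrices $H_c^t$ are arbitrary symmetric matrices with $\psi I\preceq H_c^t\preceq\Psi I$, where $0<\psi\le1\le\Psi$. One choice is a memoryless BFGS matrix, replaced by $I$ whenever it violates these bounds.

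### 4.2. Convergence analysis for Algorithm 1

**Theorem 4.2.** *Let Assumptions 1–3 hold, and take*
$$\alpha=\frac1{45\Psi L},\qquad T=\Big\lceil2475\,\frac\Psi\psi\,\frac{L\Delta}\delta\Big\rceil.$$
*Then all nodes output the same $\delta$-stationary point. The method uses $O(nT)$ gradients and*
$$O\Big(\operatorname{diam}(\mathcal G)+\frac\Psi\psi\,\mathfrak D(\mathcal G)\frac{L\Delta}\delta\Big)$$
*rounds, for every $K_g\ge1$.*

*Proof.* Multiplication by $A$ takes $r_{\mathcal G}\le K_c$ rounds. A node with zero lag completes a round trip to its host within $K_c$ rounds. A node with positive lag needs at most $\tau_iK_c$ rounds, and its report uses only iterates that are at least $\tau_i$ iterations old. Reports for $t\le\tau_i$ equal the initial gradient. Thus every report arrives in time.

The lag profile is at most a shift of $(4/K_c)b(S)$, so $\mathsf N(b)\le1$ and $\mathcal L\le30L$. Also $E=0$. Theorem 3.4 gives $\sum_t\mathcal R^t\le2475(\Psi/\psi)L\Delta$, which proves stationarity.

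Steps 1 and 3 take $O(\operatorname{diam}(\mathcal G)+T)$ rounds, and Step 2 takes $3K_cT$. Each node evaluates $O(T)$ gradients, at most two per round. If $K_g=1$, slow the schedule by a factor of two. Lemma 2.1 absorbs the rounding of $T$. $\square$

**Remark 4.1.** In general, Algorithm 1 relays many vectors per message. One may instead use a single host $o$, with $\rho=0$, $\kappa=1$ and lags defined from $S=\{o\}$. Reports can then be summed along a shortest-path tree, with one vector per message. The same proof gives the factor $1+\mathsf N(b(\{o\}))$ in place of $\mathfrak D$. This is $O(\bar d)$ for the best $o$, and it has the optimal order in Example 2.2.

### 4.3. Worst-case tightness on every network

Let $c_0=1/1600$. We first express both terms of $\mathfrak D$ in a common form.

**Definition 3.** An *obstruction of size $\Lambda>0$* consists of a set $S$ with $|S|\ge c_0n$, a unit vector $e\in\mathbb R^n$, and finitely many *classes* $j$, partitioned into *groups* $g$. Class $j$ has a delay $d_j\in[1,\operatorname{diam}(\mathcal G)]$ and vectors $u_{j1},\dots,u_{jn}\in\mathbb R^n$. We require:

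1. $\sum_j\|u_{ji}\|\le1$ for each $i$, and $\frac1n\sum_iu_{ji}=\mu_je$ with $\mu_j>0$.
2. For $i\in S$, the projection of $e$ onto $U_i=\operatorname{span}\{u_{jk}:\operatorname{dist}(i,k)<d_j\}$ has norm at most $1-c_0$.
3. $\sum_{j\in g}(\mu_jd_j)^2\ge\Lambda^2$ for each $g$, and $\sum_g(\min_{j\in g}d_j/\max_{j\in g}d_j)^2\ge1$.

**Lemma 4.3.** *Every graph satisfying Assumption 3 has an obstruction of size $\mathfrak D/401$.*

*Proof.* Take $S$ attaining the maximum in Definition 2, and use the intervals of Definition 1 as groups. Omit indices with $b_j(S)=0$. Put $d_j=2^j$, and let $u_{ji}=e$ if $2^j\le\operatorname{dist}(i,S)<2^{j+1}$, and zero otherwise. Then $U_i=\{0\}$ on $S$, so this obstruction has size $\mathsf N(b(S))$.

It remains to find one of size $r_{\mathcal G}/400$. By duality, there is a matrix $Y$ of nuclear norm one with $\langle Y,M\rangle>1/10$ and $Y_{ik}=0$ for $\operatorname{dist}(i,k)<r_{\mathcal G}$. Its singular value decomposition gives $Y_{ik}=\langle w_i,u_k\rangle/n$, where both families have mean squared norm one. Their means satisfy $\langle\bar w,\bar u\rangle>1/10$.

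Replace each $u_k$ of norm greater than $20$ by zero. This moves $\bar u$ by at most $1/20$. Afterwards $1/20\le\|\bar u\|\le1$, and $e=\bar u/\|\bar u\|$ satisfies $\langle\bar w,e\rangle\ge1/20$.

Use a single class with delay $r_{\mathcal G}$ and vectors $u_k/20$, so that $\mu\ge1/400$. Since $w_i\perp U_i$, Cauchy–Schwarz shows that the squared distance from $e$ to $U_i$ has mean at least $1/400$. It is therefore at least $1/800$ for at least $n/800$ nodes. These nodes form $S$. $\square$

**Scales.** Fix an obstruction. By shrinking its vectors, assume $\sum_{j\in g}(\mu_jd_j)^2=\Lambda^2$ for every $g$. Choose $0<a_g\le\min_{j\in g}d_j/\max_{j\in g}d_j$ with $\sum_ga_g^2=1$. For a universal $\varepsilon\in(0,1/8]$ chosen below, put
$$\lambda_j=\varepsilon\mu_j,\qquad\vartheta_j=\frac{\mu_jd_j}\Lambda,\qquad r_j=\frac{d_j}{\varepsilon\Lambda}=\frac{\vartheta_j}{\lambda_j}.$$
Discard the classes with $\vartheta_j^2<\lambda_j$. Since $\sum_j\lambda_j\le\varepsilon$, each group retains $\sum_{j\in g}\vartheta_j^2\in[7/8,1]$.

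For $j\in g$, set $\zeta_j=a_g\vartheta_j$, $h_j=\zeta_jr_j$ and $\ell_g=\min_{j\in g}r_j$. Retained classes have $r_j\vartheta_j\ge1$, so
$$1\le\ell_g\le r_j,\qquad a_g\le h_j\le\ell_g,\qquad\lambda_jh_j=a_g\vartheta_j^2,\qquad\tfrac78\le\sum_j\zeta_j^2\le1.\tag{4.1}$$

**The hard instance.** Let $T\ge4\max_jr_j$. The variable $x=(s,y,q)$ consists of a scalar *clock* $s$ and blocks in $\mathbb R^m$:

- *keys* $y_{gl}$ for $0\le l\le\lceil T/\ell_g\rceil$, each with an isometry $\Theta_{gl}:\mathbb R^n\to\mathbb R^m$;
- *locks* $q_{jl}$ for $1\le l\le\lceil T/r_j\rceil$, each with a unit vector $\theta_{jl}$.

Open locks will push the clock forward. Nodes in $S$ reveal lock directions when queried with suitable keys. The classes reveal information about keys when queried with open locks. Progress therefore requires repeated communication.

The smooth steps $\omega,\omega_0$, the bump $\beta$, the clipping map $\chi$, and the primitives $\hat\omega,\hat\chi$ are defined in Appendix A. Write $\beta^y_{gl}=\beta(s/\ell_g-l)$ and $\beta^q_{jl}=\beta(s/r_j-l)$, and set
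$$k_{gl}=\omega_0\big(\langle\Theta_{gl}e,\chi(2y_{gl}/a_g)\rangle\big),\qquad o_{jl}=\omega\big(\langle\theta_{jl},\chi(q_{jl}/h_j)\rangle\big).$$
Extend $o_{jl}$ by one for $l\le0$ and by zero for $l>\lceil T/r_j\rceil$. Define
$$O_j=\sum_{l\in\mathbb Z}\beta^q_{jl}o_{jl},\qquad P=\sum_j\zeta_j^2O_j,\qquad K=\sum_{g,l}a_g^2\beta^y_{gl}k_{gl},$$
$$Q=\sum_{j,l}\zeta_j^2\beta^q_{jl}\big(2+\langle\theta_{jl},\chi(q_{jl}/\zeta_j)\rangle\big)\ge0.$$
With a universal $C_0$ chosen below, and for $j\in g$, let
$$\begin{aligned}
G(x)={}&C_0\int_0^s(1-2P(s',q))\,ds'+\tfrac12\|y\|^2-16\,\omega(24K)\,Q\\
&+\sum_{j,l}\zeta_j^2\Big[\hat\chi(q_{jl}/\zeta_j)-2\hat\omega\big(r_j\langle\theta_{jl},\chi(q_{jl}/h_j)\rangle\big)\Big],\\
H_j(x;u)={}&h_j^2\,O_j\sum_l\beta^y_{gl}\,\langle\Theta_{gl}u,\chi(y_{gl}/h_j)\rangle.
\end{aligned}$$
The local functions and their average are
$$\varphi_i=\frac n{|S|}\mathbf 1_{\{i\in S\}}G-16\varepsilon\sum_jH_j(\cdot\,;u_{ji}),\qquad\Phi=G-H,\qquad H=16\sum_j\lambda_jH_j(\cdot\,;e).$$

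**Lemma 4.4.** *There is $C_1$, depending only on $C_0$, such that every $\varphi_i$ is $C_1$-smooth and $\Phi(0)-\inf\Phi\le C_1T$.*

*Proof.* Near any $s$, at most two bumps per group or class are nonzero. Consider $K$, $Q$ and $P$. Their gradients in an active block have norm at most $Ca_g$ or $C\zeta_j$, and so do the mixed derivatives with $s$. Their Hessians in $(y,q)$ are block diagonal with bounded blocks. By (4.1), all three functions have bounded values, gradients and Hessians.

The Hessian of $\int_0^sP$ in $q$ is block diagonal, with blocks bounded by $C\zeta_j^2r_j/h_j^2=C/r_j$. Its other second derivatives are first derivatives of $P$. The last sum in $G$ also has a block diagonal Hessian with bounded blocks. Hence $\nabla^2G$ is bounded. Since $h_j\le\ell_g\le r_j$, we have $\|\nabla^2H_j(\cdot\,;u)\|\le C\|u\|$. Condition 1 of Definition 3 now gives the smoothness claim.

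We have $\Phi(0)=0$. Also $P\ge7/8$ for $s\le0$, and $P=0$ for $s\ge2T$. The integral term is thus at least $-2C_0T$. The last sum in $G$ is at least $-3\sum_j\zeta_j^2r_j\lceil T/r_j\rceil\ge-4T$. Finally, $Q\le4$ and $|H|\le16\|y\|$, so the remaining terms are bounded below by a constant. $\square$

**Lemma 4.5.** *There are universal $\varepsilon,C_0,\nu>0$ with the following property. If $\|\nabla\Phi(x)\|\le\nu$, then $o_{jl}>0$ for some lock with $(l-1)r_j>T/2$.*

*Proof.* Put $\eta=\sqrt{c_0}/10$ and $\nu=\eta/16$.

**The clock.** We have $\|\nabla_y\Phi-y\|\le C$, with $C$ independent of $\varepsilon$ and $C_0$. Hence $\|y\|\le C$. Since $\|\chi(y_{gl}/h_j)\|\le\|y\|/h_j$, we get $\|\nabla_{s,q}H_j(\cdot\,;e)\|\le C$ and $\|\nabla_{s,q}H\|\le C\varepsilon$.

Choose $\varepsilon$ to make the last bound at most $\nu$. Then $\|\nabla_{s,q}G\|\le2\nu$, so $C_0|1-2P|\le C$. Choose $C_0$ large enough that this implies
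$$1/4\le P\le3/4.\tag{4.2}$$
In particular $s>0$. If $s>T$, some lock has $\beta^q_{jl}o_{jl}>0$. It satisfies $(l-1)r_j>s-2r_j>T/2$, as required. We show that $0<s\le T$ is impossible.

**The keys.** By (4.2), the groups with $\sum_{j\in g}\vartheta_j^2O_j\ge1/8$ have total weight $\sum a_g^2\ge1/8$. In each such group, choose $l$ with $\beta^y_{gl}\ge1/2$. With $\xi=y_{gl}/a_g$,
$$\frac{\nabla_{y_{gl}}\Phi}{a_g}=\xi-\Big[16\beta^y_{gl}\sum_{j\in g}\vartheta_j^2O_j\,D\chi(a_g\xi/h_j)+\mu\,D\chi(2\xi)\Big]\Theta_{gl}e$$
for some $\mu\ge0$. If this vector has norm at most $\eta$, Lemma A.1 gives $k_{gl}=1$. The groups for which its norm exceeds $\eta$ have weight at most $\nu^2/\eta^2=1/256$. Thus $K\ge\frac12(\frac18-\frac1{256})\ge\frac1{32}$, and $\omega(24K)=1$.

**The locks.** With $\xi=q_{jl}/\zeta_j$ and $\theta=\theta_{jl}$,
$$\frac{\nabla_{q_{jl}}G}{\zeta_j}=\chi(\xi)-\Big[16\beta^q_{jl}D\chi(\xi)+\big(2\omega(r_j\langle\theta,\chi(\xi/r_j)\rangle)+\mu'\big)D\chi(\xi/r_j)\Big]\theta,$$
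where $\mu'\ge0$ comes from the integral. Suppose that $\beta^q_{jl}\ge1/16$ and that this vector has norm at most $\eta$. Lemma A.1 gives $\langle\theta,\xi\rangle\ge0.96\|\xi\|\ge3/4$.

If $\|\xi\|\le r_j$, the component of the displayed vector along $\theta$ is at most $3/2-2$, a contradiction. Hence $\|\xi\|>r_j$, and $o_{jl}=1$.

Locks for which the norm exceeds $\eta$ have total weight $\sum\zeta_j^2\le4\nu^2/\eta^2=1/64$. In each class, at most one nonzero bump is below $1/16$. Therefore $P\ge\frac78-\frac1{64}-\frac1{16}>\frac34$, contrary to (4.2). $\square$

**Theorem 4.6 (Optimal round complexity).** *There are universal $c,C>0$ such that, for every connected graph with $n\ge2$, every integer $K_g\ge1$, and every $0<\delta\le cL\Delta\,\mathfrak D(\mathcal G)/\operatorname{diam}(\mathcal G)$,*
$$c\,\mathfrak D(\mathcal G)\frac{L\Delta}\delta\le R^*\le C\,\mathfrak D(\mathcal G)\frac{L\Delta}\delta.$$

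*Proof.* The upper bound is Theorem 4.2 with $H_c^t=I$. For the lower bound, take $x^0=0$ and $\Lambda=\mathfrak D/401$, and set
$$f_i(z)=\frac{L\varrho^2}{C_1}\varphi_i(z/\varrho),\qquad\varrho=\frac{C_1\sqrt\delta}{L\nu},\qquad T=\frac{\nu^2L\Delta}{C_1^2\delta}.$$
The condition on $\delta$ ensures $T\ge4\max_jr_j$. By Lemma 4.4, Assumptions 1 and 2 hold. A point is $\delta$-stationary exactly when its rescaling satisfies $\|\nabla\Phi\|\le\nu$.

Put $t_0=\varepsilon\Lambda/4$, so that $d_j=4t_0r_j$. Consider a method with $R\le t_0T/2$ rounds, and treat its outputs as queries in round $R$. Fix its random seed. Draw all $\theta_{jl}$ and $\Theta_{gl}$ independently and uniformly.

**An ideal run.** Lock $(j,l)$ is *hidden* in round $t$ if $t\le t_0(l-1)r_j$. Key $(g,l)$ is hidden if $t\le t_{gl}:=t_0(l+1)\ell_g$. In the ideal run, each query is answered after replacing $\theta_{jl}$ by zero for hidden locks, and $k_{gl}$ by zero for hidden keys. Every ideal query is then independent of each currently hidden $\theta_{jl}$.

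While a key is hidden, $\Theta_{gl}$ enters the answers at node $k$ only through the vectors $\Theta_{gl}u_{jk}$, multiplied by $O_j\beta^y_{gl}$. This multiplier is identically zero in rounds $t\le t_{gl}-d_j$. Indeed, $\beta^y_{gl}\beta^q_{jl'}\ne0$ implies
$$(l'-1)r_j>s-2r_j>(l+1)\ell_g-4r_j\ge t/t_0,$$
and then $o_{jl'}=0$ in the ideal function.

A query at node $i$ in round $t$ depends on answers at node $k$ only from rounds up to $t-\operatorname{dist}(i,k)$. By the triangle inequality, this also covers all indirect dependence. Hence, for $i\in S$ and $t\le t_{gl}$, the query depends on $\Theta_{gl}$ only through its restriction to $U_i$. Given that restriction, $\Theta_{gl}e$ is the sum of a known vector of norm at most $1-c_0$ and a random vector. The latter is uniform on a sphere of radius at most one, in a space of dimension at least $m-n$.

The numbers of queries and blocks are bounded independently of $m$. For large $m$, Chebyshev's inequality and a union bound therefore give the following with probability at least $3/4$:

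- Every query satisfies $|\langle\theta_{jl},q_{jl}\rangle|\le\|q_{jl}\|/(4r_j)$ for all hidden locks.
- Every query in $S$ satisfies $\langle\Theta_{gl}e,y_{gl}\rangle\le(1-3c_0/4)\|y_{gl}\|$ for all hidden keys.

**The true run.** Assume these inequalities. Near each query, the terms $o_{jl}$ and $\hat\omega(\cdot)$ of hidden locks vanish. Near each query in $S$, the terms $k_{gl}$ of hidden keys vanish, and these terms do not occur at other nodes.

The only remaining occurrence of a hidden $\theta_{jl}$ is in $\omega(24K)Q$, at a node of $S$. It can matter near the query only if $s>(l-1)r_j\ge t/t_0$. In that case every key active near $s$ is hidden, so $K=0$ nearby.

Thus the true and ideal functions agree near each query. By induction, the two runs coincide. All locks with $(l-1)r_j>T/2$ are still hidden in round $R$, so they have $o_{jl}=0$ at every output. By Lemma 4.5, no output is $\delta$-stationary.

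Averaging over the seed, there is a fixed instance on which the method succeeds with probability at most $1/4$. Therefore $R^*>t_0T/2\ge c\,\mathfrak D L\Delta/\delta$. $\square$

## 5. Conclusions

Under the assumptions of [1], the optimal round complexity for small $\delta$ is $\Theta(\mathfrak D(\mathcal G)L\Delta/\delta)$ on every connected graph. It is attained with a stepsize independent of the network and of $K_g$, and no finite local-update budget improves its order. Example 2.2 shows that neither the spectral gap, the diameter, nor the mean distance gives the correct order in general.

The method uses the graph in a preprocessing step, and the lower bound uses high dimension. We have not determined the complexity under bandwidth limits, and we report no numerical experiments.

## Appendix A. Analytical tools

Fix a smooth nondecreasing $\omega$ that equals zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$. Put $\hat\omega(t)=\int_0^t\omega$ and $\beta(t)=\omega(t+1)-\omega(t)$. Then $\beta\ge0$, its closed support lies in $(-1,1)$, and $\sum_{l\in\mathbb Z}\beta(t-l)=1$.

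Let $\varpi(t)=\int_0^t(1-\omega(u/2))\,du$. This concave function equals $t$ on $[0,1]$ and a constant $\varpi_\infty\in[1,3/2]$ on $[3/2,\infty)$. Define
$$\hat\chi(\xi)=\int_0^{\|\xi\|}\varpi,\qquad\chi(\xi)=\nabla\hat\chi(\xi)=\varpi(\|\xi\|)\frac\xi{\|\xi\|},\qquad\chi(0)=0.$$
The first two derivatives of $\chi$ are bounded independently of the dimension. At $\|\xi\|=t>0$, the symmetric matrix $D\chi(\xi)$ has radial eigenvalue $\varpi'(t)$ and tangential eigenvalue $\varpi(t)/t$. These satisfy $0\le\varpi'(t)\le\varpi(t)/t\le1$.

Finally, fix a smooth nondecreasing $\omega_0$ that equals zero up to $(1-c_0/2)\varpi_\infty$ and one from $(1-c_0/4)\varpi_\infty$ onward.

**Lemma A.1 (Alignment).** *Let $\|\theta\|=1$, $0<\eta\le1/10$ and $v\in\{\xi,\chi(\xi)\}$. Let $N=\sum_kc_kD\chi(\xi/R_k)$, where $c_k\ge0$, $R_k>0$ and $\sum_{k:R_k\ge1}c_k\ge1$. If $\|v-N\theta\|\le\eta$, then*
$$\|\xi\|\ge4/5,\qquad\langle\theta,\xi\rangle\ge(1-4\eta^2)\|\xi\|.$$

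*Proof.* At $\xi=0$ we would have $\|v-N\theta\|\ge1$, so $\xi\ne0$. Let $a\in[0,\pi]$ be the angle between $\xi$ and $\theta$. Let $0\le n_r\le n_t$ be the radial and tangential eigenvalues of $N$. The hypothesis gives
$$\big|\,\|v\|-n_r\cos a\,\big|\le\eta,\qquad n_t\sin a\le\eta.$$

If $\|\xi\|\le1$, then $v=\xi$ and $n_r\ge1$. Hence $\sin a\le\eta$ and $\cos a\ge-\eta$, which force $\cos a\ge1-\eta^2$. It follows that $\|\xi\|\ge1-\eta^2-\eta\ge4/5$.

If $\|\xi\|>1$, then $\|v\|\ge1$ and $n_r\cos a\ge1-\eta$. Thus $\cos a>0$ and $\sin a\le\eta/(1-\eta)\le2\eta$, so $\cos a\ge1-4\eta^2$. $\square$
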